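# On the directional derivative of the optimal value function of state constrained control problems

Claude

*Autonomous unpublished manuscript*

We study the optimal value $V(p)$ of parameterized control problems with $C^1$ data, a compact control set, endpoint constraints and inequality state constraints. No rank condition is imposed on the state constraints, and regular mixed constraints can be included. Gollan's multiplier bound for the derivative of $V$ in a direction $q$ is replaced by the value $W(q)$ of an accessory problem which accounts for rapid closed excursions of the state. This value never exceeds Gollan's bound and can be strictly smaller. Under a condition on the abnormal multipliers, $W(q)$ bounds the lower Hadamard derivative of $V$ from above. It equals this derivative if, in addition, nearly optimal states are Lipschitz stable; the controls need not converge. In an example the derivative is not convex in $q$, so it is not the support function of any set of multipliers.

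## 1. Introduction

Let an optimal control problem depend on a parameter $p$, let $V(p)$ be its optimal value, and let an optimal arc be known for $p=0$. We ask how fast $V$ changes in a direction $q$, as measured by
$$V_+(0;q)=\liminf_{\varepsilon\downarrow0,\ q'\to q}\frac{V(\varepsilon q')-V(0)}{\varepsilon}.$$

MAURER [19] bounded this rate, under regularity assumptions, by the supremum $s_1(q)$ of the derivative of the Lagrangian in the direction $q$ over all normal multipliers. The main theorem of GOLLAN [12, Theorem 3.1] extends the bound to abnormal arcs, under a rank condition on the state and mixed constraints. It also gives $V_+(0;q)=-\infty$ in suitable directions when there is no normal multiplier. As printed, that theorem needs a correction, because its proof permits an error $o(\varepsilon)$ in the terminal constraints (Example 5.1).

Later work includes the subgradient estimates of CLARKE and LOEWEN [8], the Banach space theory of BONNANS and COMINETTI [4] under Gollan's directional constraint qualification [13], and the directional estimates of BAI, MAO and YE [3, 18]. Under a constraint qualification, $s_1(q)$ is known to be exact if nearly optimal solutions, *controls included*, are sufficiently stable [7, 17]. Second order expansions are given in [4, 5, 7] and, with relaxed controls and final state constraints, in [6].

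We show that linearization misses an effect of first order. A control may oscillate with amplitude of order $1$ and period of order $\varepsilon$, so that the state runs through closed cycles of size $\varepsilon$. The cycles use slack of order $\varepsilon$ in the state constraints and produce a drift of order $\varepsilon$. We also show that nothing else is missed as long as the state stays within $O(\varepsilon)$ of the reference trajectory.

Chapter 2 proves both facts, without regularity assumptions, for constraints satisfied up to an arbitrarily small multiple of $\varepsilon$. Chapter 3 expresses the resulting value $W(q)$ by multipliers. Under a qualification (Q) it proves $V_+(0;q)\le W(q)$, with equality if a stability condition (L) on the states also holds. Chapter 4 treats mixed constraints, and Chapter 5 contains examples. If (L) fails, we claim only the upper bound, and second order estimates may then be better.

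Several ingredients have precedents. The drift produced by fast oscillations is classical [16]. Cycles occur in DMITRUK's conditions for singular extremals [9], and in the cost of following a path within a thin tube in sub-Riemannian geometry [15, 20]. Averaging fast motions along a slow one is standard in singular perturbations [1]. Our contribution is the exact sensitivity formula, in particular its lower estimate.

We consider the problem
$$
(P)_p:\qquad
\begin{aligned}
&\text{minimize } g^0(x(0),x(1),p)\quad\text{subject to}\\
&\dot x=f(t,x,u,p),\qquad u(t)\in U,\\
&\psi^\alpha(t,x(t),p)\le0,\qquad 0\le t\le1,\quad 1\le\alpha\le A,\\
&g^\gamma(x(0),x(1),p)\le0\ \ (1\le\gamma\le G'),\qquad g^\gamma(x(0),x(1),p)=0\ \ (G'<\gamma\le G).
\end{aligned}
$$
Here $x\in\mathbf R^n$, $p\in\mathbf R^S$, and $U$ is a compact metric space. The functions $\psi^\alpha,g^\gamma$ are $C^1$. On each interval of a finite partition of $[0,1]$, the functions $f,f_t,f_x,f_p$ are continuous in $(t,x,u,p)$ up to the ends of the interval. Integral functionals, free parameters and free end times reduce to this form by adding state variables.

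An *arc for $p$* is a solution $a=(x,u)$ of the differential equation with measurable $u$. It is *admissible* if it satisfies the other constraints. $V(p)$ is the infimum of the cost over admissible arcs. We put $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. An optimal arc $a_0=(\bar x,\bar u)$ of $(P)_0$ and a direction $q$ are fixed throughout. All arcs in the proofs stay near $\bar x$, so there we may assume, after a cut-off, that $f$ and its derivatives are bounded.

A *relaxed control* is a measurable function $\sigma$ whose values are probability measures on $U$. We write $h(t,\sigma)=\int h(t,u)\,\sigma(t)(du)$ and identify points with Dirac measures. The norm $\|\cdot\|$ of a function is the maximum norm, and $\rightharpoonup$ denotes weak* convergence in $L^\infty$. If $h_k\rightharpoonup0$, then the primitives of $h_k$ tend to zero uniformly. We use three standard results.

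* **Relaxation** [21]. Let $\sigma_k\to\sigma$ mean that $\int h(t,\sigma_k)\,dt\to\int h(t,\sigma)\,dt$ for all $h\in L^1(0,1;C(U))$. Then the relaxed controls form a compact metrizable space in which ordinary controls are dense. Trajectories depend continuously on the relaxed control.
* **Ekeland's principle** [10]. Let $F\ge0$ be continuous on a complete metric space, let $z_0$ be a point and $\kappa>0$. There is $z$ with $\kappa\,d(z,z_0)\le F(z_0)$ and $F(z)\le F(z')+\kappa\,d(z,z')$ for all $z'$.
* **Minimax theorem** [11]. Let a real function be convex in a variable ranging over a convex set, and concave and upper semicontinuous in a variable ranging over a compact convex set. Then $\inf\max=\max\inf$.

## 2. Perturbations with a tolerance

Let $f_t(t,u),f_x(t,u),f_p(t,u)$ denote the derivatives at $(t,\bar x(t),u,0)$, and put
$$v(t,u)=f(t,\bar x(t),u,0)-\dot{\bar x}(t),\qquad c(t,u)=f_t(t,u)+f_x(t,u)\dot{\bar x}(t),$$
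$$\bar\psi^\alpha(t)=\psi^\alpha(t,\bar x(t),0),\qquad J^\alpha=\{t\mid\bar\psi^\alpha(t)=0\},\qquad l^\alpha(t,z)=\psi^\alpha_xz+\psi^\alpha_pq .$$
The derivatives of $\psi^\alpha$ are taken at $(t,\bar x(t),0)$. Let $Dg^\gamma(y)$ be the derivative of $g^\gamma$ at $(\bar x(0),\bar x(1),0)$ in the direction $(y(0),y(1),q)$. The relaxed controls which generate $\bar x$ form the set
$$\Sigma=\{\sigma\mid v(t,\sigma)=0\text{ a.e.}\}.$$

A *cycle field* consists of a number $T>0$ and a measurable map $\nu$ from $[0,1]\times[0,T]$ into the probability measures on $U$, such that
$$\zeta(t,\tau):=\int_0^\tau v(t,\nu(t,\tau'))\,d\tau'\quad\text{satisfies}\quad\zeta(t,T)=0\ \text{ for a.e. }t. \tag{2.1}$$
Its mean $\bar\nu(t)=T^{-1}\int_0^T\nu(t,\tau)\,d\tau$ belongs to $\Sigma$. Its *drift* is
$$d_\nu(t)=\frac1T\int_0^T\Big[f_x(t,\nu(t,\tau))\,\zeta(t,\tau)+\Big(\tau-\frac T2\Big)c(t,\nu(t,\tau))\Big]d\tau .$$
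The *trivial* field $\nu(t,\tau)=\bar u(t)$ has $\zeta=0$ and $d_\nu=0$.

A *variation* with field $\nu$ is a solution $y$ of
$$\dot y=f_x(t,\bar\nu)y+f_p(t,\bar\nu)q+d_\nu(t)+m\,v(t,\rho), \tag{2.2}$$
where $y(0)$, the constant $m\ge0$ and the relaxed control $\rho$ are arbitrary. The last term represents needle variations. For $\eta\ge0$ we call $y$ *$\eta$-feasible* if
$$
\begin{aligned}
&l^\alpha(t,y(t))\le\eta&&\text{for all }t\in J^\alpha,\\
&l^\alpha(t,y(t)+\zeta(t,\tau))\le\eta&&\text{for a.e. }t\in J^\alpha\text{ and all }\tau,\\
&Dg^\gamma(y)\le\eta&&\text{for the active }\gamma,\ 1\le\gamma\le G',\\
&|Dg^\gamma(y)|\le\eta&&\text{for }\gamma>G'.
\end{aligned}\tag{2.3}
$$
Let $\phi_\nu(\eta)$ be the infimum of $Dg^0(y)$ over these variations. The value of the *accessory problem* is
$$W(q)=\lim_{\eta\downarrow0}W_\eta(q),\qquad W_\eta(q)=\inf_\nu\phi_\nu(\eta). \tag{2.4}$$
It involves only the data and their first derivatives along $\bar x$.

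For an arc $a$ for $p$, the violation $e(a,p)$ is the largest of the numbers $0$, $\psi^\alpha(t,x(t),p)$, $g^\gamma$ for $1\le\gamma\le G'$, and $|g^\gamma|$ for $\gamma>G'$. Let $V(p;\delta,\varrho)$ be the infimum of the cost over arcs with $e(a,p)\le\delta$ and $\|x-\bar x\|\le\varrho$.

**Theorem 2.1:** *Let $0<\eta<\eta'$ and $s\in\mathbf R$.*

A) *If $s>W_\eta(q)$, there is $R$ such that $V(\varepsilon q;\eta'\varepsilon,R\varepsilon)\le V(0)+\varepsilon s$ for all small $\varepsilon>0$.*

B) *If $V(\varepsilon_kq;\eta\varepsilon_k,R\varepsilon_k)\le V(0)+\varepsilon_ks$ for some $R$ and some sequence $\varepsilon_k\downarrow0$, then $W_{\eta'}(q)\le s$.*

*Consequently*
$$W(q)=\lim_{\eta\downarrow0}\ \inf_{R>0}\ \liminf_{\varepsilon\downarrow0}\frac{V(\varepsilon q;\eta\varepsilon,R\varepsilon)-V(0)}{\varepsilon},$$
*and the same holds with $\limsup$ in place of $\liminf$.*

**Proof:** Steps 1–3 prove A), and Steps 4–6 prove B).

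*Step 1: Reduction to a continuous field.* Take an $\eta$-feasible variation with $Dg^0(y)<s$. Regard $t\mapsto\nu(t,\cdot)$ as a measurable map into the relaxed controls on $[0,T]$. By Lusin's theorem there is a compact set $E\subset(0,1)$, with complement of arbitrarily small measure, on which this map, $\dot{\bar x}$ and the indicator functions of the $J^\alpha$ are continuous. We may assume that $E$ contains no partition point, and that (2.1) and the second line of (2.3) have no exceptional points in $E$.

Replace $\nu$ by the trivial field outside $E$, keeping $y(0),m,\rho$. By Gronwall's inequality $y$ changes arbitrarily little. After a slight increase of $\eta$, still below $\eta'$, we may therefore assume that $\nu$ is trivial outside $E$. Put
$$D(t)=f_x(t,\bar\nu)y(t)+f_p(t,\bar\nu)q+d_\nu(t).$$
Then $v,c$ are continuous on $E\times U$, $\zeta$ is continuous on $E\times[0,T]$, and $D$ is continuous on $E$.

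*Step 2: Running through the cycles.* Divide $[0,1]$ into intervals $I=[t_j,t_j+\varepsilon T]$ and a remainder. By Lebesgue's density theorem there are $\delta_\varepsilon\to0$ such that the *good* intervals, those with $\operatorname{meas}(I\setminus E)\le\delta_\varepsilon\operatorname{meas}I$, cover $E$ up to a set of measure $o(1)$. In each good interval choose $t^*\in I\cap E$ and put, for $0\le\tau\le T$,
$$\sigma_\varepsilon(t_j+\varepsilon\tau)=\frac1{\varepsilon T}\int_I\nu(t,\tau)\,dt,\qquad w_\varepsilon(t_j+\varepsilon\tau)=\zeta(t^*,\tau).$$
Elsewhere put $\sigma_\varepsilon=\bar u$ and $w_\varepsilon=0$. The function $w_\varepsilon$ is continuous, bounded independently of $\varepsilon$, and zero at $0$ and $1$.

Uniform continuity on $E$ and the smallness of $I\setminus E$ give
$$\frac1\varepsilon\int_{t_j}^{t_j+\varepsilon\tau}v(t,\sigma_\varepsilon)\,dt=\zeta(t^*,\tau)+o(1), \tag{2.5}$$
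$$
\begin{aligned}
&\int_I\big[f_x(t,\sigma_\varepsilon)(y+w_\varepsilon)+f_p(t,\sigma_\varepsilon)q\big]dt\\
&\quad=\varepsilon\int_0^T\big[f_x(t^*,\nu(t^*,\tau))\big(y(t^*)+\zeta(t^*,\tau)\big)+f_p(t^*,\nu(t^*,\tau))q\big]d\tau+o(\varepsilon).
\end{aligned}\tag{2.6}
$$
All remainders in this step are uniform in $\tau$ and in the good interval.

For $\tau=T$ we need one more order in (2.5). The function $F(t,u)=f(t,\bar x(t),u,0)$ is Lipschitz in $t\in I$ with derivative $c(t,u)$. Hence
$$F(t',u)-F(t,u)=(t'-t)\,c(t^*,u)+o(\varepsilon)\qquad(t,t'\in I).$$
By (2.1), $\dot{\bar x}(t)=T^{-1}\int_0^TF(t,\nu(t,\tau))\,d\tau$ almost everywhere. Therefore
$$
\begin{aligned}
\int_Iv(t,\sigma_\varepsilon)\,dt
&=\frac1T\int_I\int_0^T\big[F(t_j+\varepsilon\tau,\nu(t,\tau))-F(t,\nu(t,\tau))\big]d\tau\,dt\\
&=\frac1T\int_I\int_0^T(t_j+\varepsilon\tau-t)\,c(t^*,\nu(t^*,\tau))\,d\tau\,dt+o(\varepsilon^2)\\
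&=\varepsilon^2\int_0^T\Big(\tau-\frac T2\Big)c(t^*,\nu(t^*,\tau))\,d\tau+o(\varepsilon^2).
\end{aligned}\tag{2.7}
$$
The sum of (2.6) and $\varepsilon^{-1}$ times (2.7) is $\varepsilon TD(t^*)+o(\varepsilon)=\int_ID\,dt+o(\varepsilon)$. Summing over the $O(1/\varepsilon)$ good intervals, and using (2.5) on an incomplete one, we obtain uniformly in $t$
$$\int_0^t\Big[\frac{v(t',\sigma_\varepsilon)}\varepsilon+f_x(t',\sigma_\varepsilon)(y+w_\varepsilon)+f_p(t',\sigma_\varepsilon)q\Big]dt'=w_\varepsilon(t)+\int_0^tD\,dt'+o(1). \tag{2.8}$$
Here we also used that, outside the good intervals, the integrand is bounded and equals $D$ except on a set of measure $o(1)$. In particular $\int_0^tv(t',\sigma_\varepsilon)\,dt'=O(\varepsilon)$.

*Step 3: The perturbed arc.* Put $\sigma'_\varepsilon=(1-\varepsilon m)\sigma_\varepsilon+\varepsilon m\rho$ and $X_\varepsilon=\bar x+\varepsilon(y+w_\varepsilon)$. Taylor's formula, (2.2) and (2.8) give
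$$X_\varepsilon(t)=X_\varepsilon(0)+\int_0^tf(t',X_\varepsilon,\sigma'_\varepsilon,\varepsilon q)\,dt'+o(\varepsilon).$$
By Gronwall's inequality and the density of ordinary controls, there is an arc $(x_\varepsilon,u_\varepsilon)$ for $\varepsilon q$ with $\|x_\varepsilon-X_\varepsilon\|=o(\varepsilon)$. Its cost is $V(0)+\varepsilon Dg^0(y)+o(\varepsilon)$, and it violates the endpoint constraints by at most $\eta\varepsilon+o(\varepsilon)$. Moreover
$$\varepsilon^{-1}\psi^\alpha(t,x_\varepsilon(t),\varepsilon q)=\varepsilon^{-1}\bar\psi^\alpha(t)+l^\alpha(t,y(t)+w_\varepsilon(t))+o(1).$$
The right side is at most $\eta+o(1)$, uniformly in $t$, for the following reasons.

* Outside the good intervals, $w_\varepsilon=0$. We use the first line of (2.3) near $J^\alpha$, and $\bar\psi^\alpha<0$ away from $J^\alpha$.
* On a good interval with $t^*\in J^\alpha$, we use $\bar\psi^\alpha\le0$ and the second line of (2.3) at $t^*$.
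* On the other good intervals, $t^*$ lies in the compact set $E\setminus J^\alpha$, where $\bar\psi^\alpha$ has a negative maximum.

This proves A).

*Step 4: Short pieces of given arcs.* Choose arcs $(x_k,u_k)$ for $\varepsilon_kq$ with violation at most $\eta\varepsilon_k$ and cost at most $V(0)+\varepsilon_ks+\varepsilon_k^2$, such that $z_k=(x_k-\bar x)/\varepsilon_k$ satisfies $\|z_k\|\le R$. Uniformly in $t$,
$$\dot z_k=\varepsilon_k^{-1}v(t,u_k)+b_k+o(1),\qquad b_k:=f_x(t,u_k)z_k+f_p(t,u_k)q, \tag{2.9}$$
$$\varepsilon_k^{-1}\bar\psi^\alpha(t)+l^\alpha(t,z_k(t))\le\eta+o(1). \tag{2.10}$$
Also $Dg^0(z_k)\le s+o(1)$, and $z_k$ satisfies the last two lines of (2.3) up to $o(1)$. We shall treat the first term of (2.9) as a needle variation and reproduce $b_k$ by cycles attached to $z_k(t)$.

Along a subsequence, $u_k$ converges to a relaxed control $\sigma$. Multiplying (2.9) by $\varepsilon_k$ and integrating shows that $\sigma\in\Sigma$. The symmetric matrix
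$$M(t)=\int v(t,u)v(t,u)^\top\sigma(t)(du)$$
has range $\operatorname{span}v(t,\operatorname{supp}\sigma(t))$. Let $M^+(t)$ be its Moore–Penrose inverse, and let $K$ be a bound of $|v|$.

Fix $\delta\in(0,1)$. Choose $T_1>0$ so large that
$$E=\{t\mid v(t,\sigma)=0,\ \ K(2R+1)\,|M^+(t)|\le T_1\}$$
has measure greater than $1-\delta$. Then put $T=T_1/\delta$ and $T_0=T-T_1$. Below, $C$ denotes constants independent of $k,\delta,T$. Functions of $t$ are continued as constants beyond $t=1$.

For $0\le\tau\le T_0$ let $u_k(t,\tau)$ be a point of $\operatorname{supp}\sigma(t)$ nearest to $u_k(t+\varepsilon_k\tau)$, selected measurably in $(t,\tau)$. Translations are continuous in $L^1(0,1;C(U))$, so $u_k(\cdot+\varepsilon_k\tau)\to\sigma$ for each $\tau$. Testing with the integrand $\operatorname{dist}(u,\operatorname{supp}\sigma(t))$ gives, for each $\tau$,
$$\int_0^1\operatorname{dist}\big(u_k(t,\tau),u_k(t+\varepsilon_k\tau)\big)\,dt\to0,\qquad\text{and hence}\quad u_k(\cdot,\tau)\to\sigma. \tag{2.11}$$

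Put $\zeta_k(t,\tau)=\int_0^\tau v(t,u_k(t,\tau'))\,d\tau'$. This vector lies in the range of $M(t)$, and (2.11) gives
$$\zeta_k(\cdot,T_0)\rightharpoonup0. \tag{2.12}$$
For $t\le1-\varepsilon_kT_0$, equation (2.9) yields
$$z_k(t+\varepsilon_k\tau)-z_k(t)=\int_0^\tau v\big(t+\varepsilon_k\tau',u_k(t+\varepsilon_k\tau')\big)\,d\tau'+O(\varepsilon_k).$$
By (2.11), continuity of translations and dominated convergence,
$$\beta_k(t):=\max_{\tau\le T_0}|z_k(t)+\zeta_k(t,\tau)-z_k(t+\varepsilon_k\tau)|\to0\quad\text{in }L^1. \tag{2.13}$$
The Lipschitz function $\bar\psi^\alpha$ has derivative zero almost everywhere on $J^\alpha$. Hence
$$\beta'_k(t):=\sum_{\alpha:\ t\in J^\alpha}\ \max_{\tau\le T_0}\varepsilon_k^{-1}|\bar\psi^\alpha(t+\varepsilon_k\tau)|\to0\quad\text{a.e.}$$
Thus the sets $E_k=\{t\in E\mid t\le1-\varepsilon_kT_0,\ \beta_k(t)+\beta_k'(t)\le\delta\}$ satisfy $\operatorname{meas}(E\setminus E_k)\to0$. On $E_k$ we have $|\zeta_k|\le2R+1$.

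*Step 5: Closing the pieces.* Let $\nu_k$ be trivial for $t\notin E_k$. For $t\in E_k$ put
$$
\nu_k(t,\tau)=\begin{cases}u_k(t,\tau),&0\le\tau\le T_0,\\[2pt]
\big[1-T_1^{-1}v(t,u)^\top M^+(t)\zeta_k(t,T_0)\big]\,\sigma(t)(du),&T_0<\tau\le T.\end{cases}
$$
By the definition of $E$, the second line is a probability measure. The mean of $v(t,\cdot)$ with respect to it is
$$-T_1^{-1}M(t)M^+(t)\zeta_k(t,T_0)=-T_1^{-1}\zeta_k(t,T_0).$$
So $\nu_k$ is a cycle field whose path returns to $0$ along a straight segment. We denote the whole path again by $\zeta_k$, with $\zeta_k=0$ outside $E_k$.

Put $D_k=f_x(t,\bar\nu_k)z_k+f_p(t,\bar\nu_k)q+d_{\nu_k}$. We claim that
$$\limsup_{k\to\infty}\ \max_t\Big|\int_0^t(D_k-b_k)\,dt'\Big|\le C\delta. \tag{2.14}$$
Outside $E_k$ we have $|D_k-b_k|\le C$, which contributes at most $C\delta+o(1)$. On $E_k$,
$$D_k=\frac1T\int_0^T\big[f_x(t,\nu_k)(z_k+\zeta_k)+f_p(t,\nu_k)q\big]d\tau+\frac1T\int_0^T\Big(\tau-\frac T2\Big)c(t,\nu_k)\,d\tau .$$

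In the first term, the range $\tau>T_0$ contributes at most $CT_1/T=C\delta$. For $\tau\le T_0$, the bracket differs from $b_k(t+\varepsilon_k\tau)$ by a function tending to zero in $L^1(E_k\times[0,T_0])$, by (2.11) and (2.13). Since $b_k$ is bounded, $b_k(\cdot+\varepsilon_k\tau)-b_k\rightharpoonup0$. Thus on $E_k$ the first term differs from $b_k$ by a weak* null sequence and a function bounded by $C\delta$.

For the second term we have, for every $\tau\in[0,T]$,
$$1_{E_k}\,c(\cdot,\nu_k(\cdot,\tau))\rightharpoonup1_E\,c(\cdot,\sigma).$$
For $\tau\le T_0$ this follows from (2.11). For $\tau>T_0$ it follows from (2.12), because $c(t,\nu_k)-c(t,\sigma)$ is linear in $\zeta_k(t,T_0)$, with a coefficient independent of $k$ and bounded on $E$. The limit does not depend on $\tau$, and $\int_0^T(\tau-T/2)\,d\tau=0$. So the second term, restricted to $E_k$, tends weak* to zero. This proves (2.14).

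*Step 6: The variation.* Let $y_k$ solve (2.2) with $\nu=\nu_k$, $m=1/\varepsilon_k$, $\rho=u_k$ and $y_k(0)=z_k(0)$. By (2.9),
$$\frac d{dt}(y_k-z_k)=f_x(t,\bar\nu_k)(y_k-z_k)+D_k-b_k+o(1).$$
Gronwall's inequality and (2.14) give $\|y_k-z_k\|\le C\delta$ for large $k$. Hence $Dg^0(y_k)\le s+C\delta$, and the first, third and fourth lines of (2.3) hold with $\eta+C\delta$.

Let $t\in E_k\cap J^\alpha$ and $\tau\le T_0$. Apply (2.10) at $t+\varepsilon_k\tau$ and use $\beta_k(t)+\beta'_k(t)\le\delta$. For large $k$ this gives
$$l^\alpha(t,y_k(t)+\zeta_k(t,\tau))\le\eta+C\delta .$$
The inequality persists on the closing segment, since $l^\alpha(t,\cdot)$ is affine. Outside $E_k$ the second line of (2.3) reduces to the first.

Therefore $W_{\eta+C\delta}(q)\le s+C\delta$. Letting $\delta\to0$ proves B). ■

## 3. General perturbations

Let $\omega=(\lambda^1,\dots,\lambda^G,\mu^1,\dots,\mu^A)$, where $\lambda^\gamma\ge0$ for $\gamma\le G'$ and the $\mu^\alpha$ are nonnegative Radon measures on $[0,1]$. The norm
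$$|\omega|=\sum_\gamma|\lambda^\gamma|+\sum_\alpha\mu^\alpha([0,1])$$
is weak* continuous on this cone. Call $\omega$ *complementary* if $\lambda^\gamma=0$ for the inactive constraints and $\mu^\alpha$ is supported in $J^\alpha$.

Given $\omega$, $\lambda^0\in\{0,1\}$ and $\sigma\in\Sigma$, put $\Gamma=\sum_{\gamma=0}^G\lambda^\gamma g^\gamma$ and define the row vectors
$$P(t)=\Gamma_{x(1)}+\sum_\alpha\int_{[t,1]}\psi_x^\alpha\,d\mu^\alpha+\int_t^1P(t')f_x(t',\sigma)\,dt',$$
$$\pi(\omega)=\Gamma_p+\sum_\alpha\int\psi^\alpha_p\,d\mu^\alpha+\int_0^1Pf_p(t,\sigma)\,dt .$$
If $\dot y=f_x(t,\sigma)y+f_p(t,\sigma)q+b(t)$, then Fubini's theorem applied to $\int P\dot y\,dt$ gives
$$\sum_{\gamma=0}^G\lambda^\gamma Dg^\gamma(y)+\sum_\alpha\int l^\alpha(t,y)\,d\mu^\alpha=\big(\Gamma_{x(0)}+P(0)\big)y(0)+\pi(\omega)q+\int_0^1Pb\,dt. \tag{3.1}$$

For $j=0,1$, let $\Omega_j(\sigma)$ be the set of complementary $\omega$ which satisfy Pontryagin's conditions with $\lambda^0=j$:
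$$\Gamma_{x(0)}+P(0)=0,\qquad P(t)v(t,u)\ge0\ \text{ for a.e. }t\text{ and all }u\in U. \tag{3.2}$$
The terms
$$s_j(q)=\sup\{\pi(\omega)q\mid\omega\in\Omega_j(\bar u)\},\qquad j=0,1,$$
are those of [12, (3.3)], written with the state constraints adjoined by measures (cf. [14]).

For a cycle field $\nu$, let $e_\nu^\alpha$ be the infimum of all continuous functions on $J^\alpha$ which are nonnegative and majorize $\max_\tau\psi_x^\alpha\zeta(t,\tau)$ almost everywhere. This bounded upper semicontinuous function measures the slack used by the cycles. With $\sigma=\bar\nu$ put
$$\Lambda_\nu(\omega)=\pi(\omega)q+\int_0^1Pd_\nu\,dt+\sum_\alpha\int e^\alpha_\nu\,d\mu^\alpha .$$
Define $\hat s_\eta(q,\nu)=+\infty$ if $\Lambda_\nu(\omega)>\eta|\omega|$ for some $\omega\in\Omega_0(\bar\nu)$. Otherwise put
$$\hat s_\eta(q,\nu)=\sup\{\Lambda_\nu(\omega)-\eta|\omega|\ \mid\ \omega\in\Omega_1(\bar\nu)\}.$$

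We use two conditions. The first refers to a given subspace $Y\subseteq\mathbf R^S$.

**(Q)** If $\sigma\in\Sigma$, $\omega\in\Omega_0(\sigma)\setminus\{0\}$ and $\pi(\omega)$ vanishes on $Y$, then $\pi(\omega)q<0$.

**(L)** For every $s\in\mathbf R$ there is $R$ such that, for small $\varepsilon>0$ and $q'$ near $q$,
$$V(\varepsilon q')<V(0)+\varepsilon s\quad\text{implies}\quad V(\varepsilon q';0,R\varepsilon)\le V(0)+\varepsilon s .$$

**Theorem 3.1:** *Let $a_0$ be an optimal arc of $(P)_0$.*

A) *Without further assumptions,*
$$W(q)=\lim_{\eta\downarrow0}\ \inf_\nu\ \hat s_\eta(q,\nu)\le\inf_\nu\hat s_0(q,\nu).$$
*In particular, $W(q)\le s_1(q)$ if $\Omega_1(\bar u)\neq\emptyset$, and $W(q)=-\infty$ if $\Omega_1(\bar u)=\emptyset$ and $s_0(q)=0$.*

B) *Let (Q) hold, let $s>W(q)$, and let $q(\varepsilon)\to q$. There is $r(\varepsilon)\in Y$ of type $o(\varepsilon)$ such that*
$$V(\varepsilon q(\varepsilon)+r(\varepsilon))\le V(0)+\varepsilon s\qquad\text{for all small }\varepsilon>0 .$$
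*Hence $V_+(0;q)\le W(q)$.*

C) *If (Q) and (L) hold, then $V_+(0;q)=W(q)$. If moreover $Y=\{0\}$, then the Hadamard derivative exists in $[-\infty,+\infty]$:*
$$V'(0;q)=\lim_{\varepsilon\downarrow0,\ q'\to q}\frac{V(\varepsilon q')-V(0)}\varepsilon=W(q).$$

**Remark 3.2:** Condition (Q) allows abnormal arcs. It holds automatically with $Y=\mathbf R^S$ if $p$ contains independent shifts of the right sides of all endpoint and state constraints, because then $\pi(\omega)=0$ forces $\omega=0$. For $Y=\{0\}$ it is the dual form of Gollan's condition [4, 13], imposed at each $\sigma\in\Sigma$. Example 5.1 shows that (Q) cannot simply be omitted.

**Remark 3.3:** Condition (L) holds if, for the parameters concerned, there are optimal arcs with $\|x-\bar x\|=O(\varepsilon)$. It requires nothing of the controls. In Example 5.3 it follows directly from the constraints.

To remove the tolerance we need a version for needle variations of the directional stability theorem of ARUTYUNOV and IZMAILOV [2]. Put $\operatorname{dist}(a,a')=|x(0)-x'(0)|+\operatorname{meas}\{u\ne u'\}$.

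**Lemma 3.4:** *Under (Q) there is $\kappa\in(0,1)$ with the following property. Let $a=(x,u)$ be an arc for $p$, and let*
$$0<h\le\kappa^2,\qquad|p|\le\kappa,\qquad\|x-\bar x\|\le\kappa,\qquad e(a,p)\le\kappa h .$$
*Then there are $r\in Y$ and an admissible arc $a'$ for $p+hq+r$ with $\operatorname{dist}(a,a')+|r|\le h/\kappa$.*

**Proof:** Suppose that for every $\kappa$ there is a counterexample $(a,p,h)$. Consider the triples $(a',r,\xi)$ with $r\in Y$ and $0\le\xi\le h$, where $a'$ is an arc for $p+\xi q+r$ and
$$e(a',p+\xi q+r)\le\kappa(h-\xi). \tag{3.3}$$
With the sum of the three distances they form a complete metric space containing $(a,0,0)$. Ekeland's principle for $h-\xi$ gives a point $(a_\kappa,r_\kappa,\xi_\kappa)$ within $h/\kappa\le\kappa$ of $(a,0,0)$. Since we started from a counterexample, $\xi_\kappa<h$.

Take $y_0\in\mathbf R^n$, $r'\in Y$, $m\ge0$ and a relaxed control $\rho$ with
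$$|y_0|+|r'|+m\le\frac{1-\kappa}{2\kappa}. \tag{3.4}$$
Add $\varepsilon y_0$ to the initial point, $\varepsilon r'$ to $r_\kappa$, and $\varepsilon$ to $\xi_\kappa$. The relaxed control $(1-\varepsilon m)u_\kappa+\varepsilon m\rho$ is a limit of ordinary controls which differ from $u_\kappa$ on a set of measure at most $\varepsilon m$: approximate $\rho$ on a fine periodic set of that measure. We thus obtain arcs with state $x_\kappa+\varepsilon y+o(\varepsilon)$, where
$$\dot y=f_xy+f_p(q+r')+m\,[f(\rho)-f(u_\kappa)],\qquad y(0)=y_0, \tag{3.5}$$
and the coefficients are taken along $a_\kappa$ at its parameter.

The new triple lowers $h-\xi$ by $\varepsilon$, while $\kappa$ times its distance from the old one is less than $\varepsilon$. So it violates (3.3) for all small $\varepsilon$. It follows that the violation of $a_\kappa$ equals $\kappa(h-\xi_\kappa)>0$, and that its derivative along the variation is at least $-\kappa$.

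The violation is the maximum of $\sum_{\gamma\ge1}\lambda^\gamma g^\gamma+\sum_\alpha\int\psi^\alpha d\mu^\alpha$ over $|\omega|\le1$. The maximizers at $a_\kappa$ have norm one and form a weak* compact convex set. The derivative of the violation is the maximum, over this set, of the linearized expression, which is affine in $(y_0,r',m\rho)$. By the minimax theorem there is one maximizer $\omega_\kappa$ for which this expression is at least $-\kappa$ for all variations satisfying (3.4).

Let $\kappa\to0$. Then $x_\kappa\to\bar x$ uniformly and the parameters tend to zero. Along a sequence, $u_\kappa\to\sigma\in\Sigma$ and $\omega_\kappa\to\omega$ weak*, with $|\omega|=1$. The maximum values tend to zero, so $\omega$ is complementary.

Every fixed variation eventually satisfies (3.4), and the solutions of (3.5) converge uniformly by Gronwall's inequality. In the limit, (3.1) with $\lambda^0=0$ and $q+r'$ in place of $q$ gives
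$$\big(\Gamma_{x(0)}+P(0)\big)y_0+\pi(\omega)(q+r')+m\int_0^1Pv(t,\rho)\,dt\ge0$$
for all $y_0,r',m,\rho$. Hence $\omega\in\Omega_0(\sigma)$, $\pi(\omega)$ vanishes on $Y$, and $\pi(\omega)q\ge0$. This contradicts (Q). ■

**Proof of Theorem 3.1:**

*Step 1: Proof of A).* Fix $\nu$ and $\eta\ge0$. We show that
$$\hat s_\eta(q,\nu)=\phi_\nu(\eta+):=\lim_{\eta'\downarrow\eta}\phi_\nu(\eta'). \tag{3.6}$$
The infimum defining $e^\alpha_\nu$ can be taken over a countable subfamily. So the first two lines of (2.3) are equivalent to $l^\alpha(t,y(t))+e_\nu^\alpha(t)\le\eta$ on all of $J^\alpha$.

Let $\eta(y)\ge0$ be the least tolerance for which a variation $y$ is feasible. For $N>0$, the number $N(\eta(y)-\eta)^+$ is the maximum of
$$\sum_{\gamma\ge1}\lambda^\gamma Dg^\gamma(y)+\sum_\alpha\int\big(l^\alpha(t,y)+e_\nu^\alpha\big)\,d\mu^\alpha-\eta|\omega|$$
over complementary $\omega$ with $|\omega|\le N$. This expression is affine in $(y(0),m\rho)$, and concave and weak* upper semicontinuous in $\omega$.

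Add $j\,Dg^0(y)$, where $j\in\{0,1\}$. By (3.1), the infimum of the sum over all variations is $\Lambda_\nu(\omega)-\eta|\omega|$ if (3.2) holds, and $-\infty$ otherwise. The minimax theorem yields
$$\inf_y\big[j\,Dg^0(y)+N(\eta(y)-\eta)^+\big]=\sup\{\Lambda_\nu(\omega)-\eta|\omega|\ \mid\ \omega\in\Omega_j(\bar\nu),\ |\omega|\le N\}. \tag{3.7}$$

Suppose that $\Lambda_\nu(\omega)>\eta|\omega|$ for some $\omega\in\Omega_0(\bar\nu)$. Then (3.7) with $j=0$ gives $\inf_y\eta(y)>\eta$, and both sides of (3.6) are $+\infty$.

Otherwise the convex nonincreasing function $\phi_\nu$ is less than $+\infty$ on $(\eta,\infty)$. For $j=1$, the left side of (3.7) equals
$$\inf_{\eta'\ge\eta}\big[\phi_\nu(\eta')+N(\eta'-\eta)\big]\le\phi_\nu(\eta+).$$
If $\phi_\nu=-\infty$ on $(\eta,\infty)$, this proves (3.6). If not, $\phi_\nu$ is finite there and has a subgradient $-N_0\le0$ at any given $\eta_0>\eta$. The last infimum is then at least $\phi_\nu(\eta_0)$ for $N\ge N_0$. Letting $N\to\infty$ and then $\eta_0\downarrow\eta$ proves (3.6).

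For $\eta>0$ we have $\phi_\nu(2\eta)\le\phi_\nu(\eta+)\le\phi_\nu(\eta)\le\phi_\nu(0+)$. This gives the formula in A). The two special assertions follow by taking the trivial field. For the first, note that $s_0(q)>0$ implies $s_1(q)=+\infty$ when $\Omega_1(\bar u)\ne\emptyset$.

*Step 2: Proof of B).* Choose $s'$ with $W(q)<s'<s$, and take $\kappa$ from Lemma 3.4. Fix $\vartheta\in(0,1)$ and put $\varepsilon'=(1-\vartheta)\varepsilon$. For small $\varepsilon$, Theorem 2.1 A) gives an arc for $\varepsilon'q$ with $\|x-\bar x\|=O(\varepsilon)$, violation at most $\kappa\vartheta\varepsilon/2$, and cost at most $V(0)+\varepsilon's'$.

Keep its control and initial point, and change the parameter to
$$p=\varepsilon q(\varepsilon)-\vartheta\varepsilon q=\varepsilon'q+o(\varepsilon).$$
State, cost and violation change by $o(\varepsilon)$. Lemma 3.4 with $h=\vartheta\varepsilon$ now gives $r\in Y$ with $|r|\le\vartheta\varepsilon/\kappa$ and an admissible arc for $\varepsilon q(\varepsilon)+r$. The cost is Lipschitz with respect to $\operatorname{dist}$ and the parameter, so
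$$V(\varepsilon q(\varepsilon)+r)\le V(0)+\varepsilon\big[(1-\vartheta)s'+C\vartheta+o(1)\big],$$
with $C$ independent of $\vartheta$. For each small $\vartheta$, the bracket is less than $s$ for all small $\varepsilon$. Letting $\vartheta=\vartheta(\varepsilon)$ tend to zero slowly enough proves B).

*Step 3: Proof of C).* Let $s>V_+(0;q)$. By (L) there are $\varepsilon_k\downarrow0$, $q_k\to q$ and admissible arcs for $\varepsilon_kq_k$ with $\|x_k-\bar x\|\le R\varepsilon_k$ and cost at most $V(0)+\varepsilon_ks+o(\varepsilon_k)$. Changing the parameter to $\varepsilon_kq$ changes state, cost and violation by $o(\varepsilon_k)$. Theorem 2.1 B) therefore gives $W(q)\le s$.

Thus $W(q)\le V_+(0;q)$, and B) gives equality. If $Y=\{0\}$, then $r=0$ in B), so the upper limit of the difference quotients is also at most $W(q)$. ■

**Corollary 3.5:** *Let (Q) and (L) hold. Suppose that, for some $\omega\in\Omega_1(\bar u)$, the point $\bar u(t)$ is the only minimizer of $P(t)v(t,\cdot)$ for almost every $t$. Then $V_+(0;q)=s_1(q)$.*

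**Proof:** If $\sigma\in\Sigma$, then $P(t)v(t,\sigma)=0$, so $\sigma=\bar u$. Hence every cycle field is trivial, and (3.6) gives $W(q)=s_1(q)$. ■

**Remark 3.6:** If (Q) is assumed only for $\sigma=\bar u$, then B) remains true with $W(q)$ replaced by the value $\hat s_0(q,\bar u)$ of the trivial field. Indeed, for this field the controls in Step 3 of the proof of Theorem 2.1 can be chosen to converge to $\bar u$. Lemma 3.4 holds for controls within $\kappa$ of $\bar u$ in a metric of the relaxed controls, since its proof then produces $\sigma=\bar u$. This is a corrected form of [12, Theorem 3.1] for $(P)_p$.

## 4. Mixed constraints

Now let $u$ range in a Euclidean space, and replace $U$ by
$$U(t,x,p)=\{u\mid\theta^\beta(t,x,u,p)\le0\ \ (\beta\le B'),\quad\theta^\beta(t,x,u,p)=0\ \ (B'<\beta\le B)\},$$
where $f$ and $\theta^\beta$ are $C^1$. Let $\mathcal K$ be a compact set of pairs $(t,u)$ with $u\in U(t,\bar x(t),0)$, containing $(t,\bar u(t))$ for almost every $t$. Assume that at each point of $\mathcal K$ the gradients $\theta^\beta_u$ of the active constraints are linearly independent. Along $a_0$ this is part of the rank condition (1.3) of [12]. The equality state constraints admitted there are covered by replacing each with an initial condition and its time derivative, which is a mixed equality.

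Near $(t^*,u^*)\in\mathcal K$, complete the active $\theta^\beta$ by components of $u$ to coordinates $w$. The inverse function theorem gives a $C^1$ map $u=\Phi(t,x,w,p)$. In a small closed cube of these coordinates, the mixed constraints say that $w$ lies in a box which does not depend on $(t,x,p)$.

By compactness, $[0,1]$ splits into finitely many intervals, on each of which finitely many boxes parametrize all admissible control values near $\mathcal K$, for $(x,p)$ near $(\bar x(t),0)$. Take the disjoint union of the boxes on each interval, and the product of these unions as the new control set. With $f(t,x,\Phi,p)$ as dynamics we obtain a problem of the form $(P)_p$ near $\bar x$. Let $W$ and (Q) refer to this problem.

Its arcs satisfy the mixed constraints exactly. Hence Theorem 3.1 A) and B) apply to the original problem. Suppose in addition that $\mathcal K$ contains all pairs with $u\in U(t,\bar x(t),0)$, and that the sets $U(t,x,p)$ are uniformly bounded for $(x,p)$ near $(\bar x(t),0)$. By measurable selection, both problems then have the same trajectories near $\bar x$ for small $p$. In this case Theorems 2.1 and 3.1 C) apply as well.

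The multipliers take the usual form. Represent $\bar u(t)$ by a point in the interior of a cube. Then (3.2) gives multipliers $\chi^\beta(t)$ of the mixed constraints with $Pf_u+\sum\chi^\beta\theta_u^\beta=0$. The coordinate functions $\theta^\beta(t,x,\Phi,p)$ do not depend on $(x,p)$. Therefore $Pf_x$ and $Pf_p$ in the definitions of $P$ and $\pi$ become $Pf_x+\sum\chi^\beta\theta^\beta_x$ and $Pf_p+\sum\chi^\beta\theta^\beta_p$.

## 5. Three examples

The first example explains the need for (Q).

**Example 5.1:** Minimize $\int_0^1u^2dt$ subject to $\dot x=0$, $x(0)=0$, $x(1)=p^2$.

The arc $x=u=0$ is optimal for $p=0$, and the rank condition of [12] is void. Normal multipliers exist and $\pi=0$ for all multipliers, so $s_1(1)=0$. But $V(p)=+\infty$ for $p\ne0$, so $V_+(0;1)=+\infty$. This contradicts [12, Theorem 3.1 A)] as printed. The function $r(\varepsilon)$ used in that proof acts on all terminal constraints, not only on $p$.

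The second example shows a strict improvement within the class of problems treated in [12].

**Example 5.2:** Minimize $x_4(1)$ subject to
$$\dot x_1=u_1,\quad\dot x_2=u_2,\quad\dot x_3=x_1u_2,\quad\dot x_4=x_1+x_2^2,\qquad|u_1|,|u_2|\le1,$$
$$x_1(t)\ge0,\qquad x_2(0)=x_3(0)=x_4(0)=0,\qquad x_3(1)=p .$$

For $p=0$ the only optimal arc is $x=0$, $u=0$, and it satisfies the rank condition of [12]. For every $\lambda\in\mathbf R$ there is a normal multiplier with $P=(0,0,\lambda,1)$, $d\mu=dt$ and $\pi=-\lambda$. Thus $s_1(q)=+\infty$ for $q\ne0$. For any $\sigma\in\Sigma$, an abnormal multiplier with $\pi=0$ vanishes. So (Q) holds with $Y=\mathbf R$.

For $q>0$ take the cycle which uses the controls $(1,1)$, $(-1,1)$, $(0,-1)$ for times $4q$, $4q$, $8q$. Then $\zeta_1\ge0$ and $d_\nu=(0,0,q,q)$. The variation $y=(0,0,qt,qt)$ is $0$-feasible, so $W(q)\le q$. Reversing the sign of $u_2$ treats $q<0$. On the other hand, every admissible arc satisfies $|p|\le\int x_1\,dt\le x_4(1)$. By Theorem 3.1 B),
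$$V_+(0;q)=W(q)=|q|<s_1(q)=+\infty\qquad(q\neq0).$$

The last example shows that the improvement cannot be obtained by passing to a smaller set of multipliers, as is done in Chapter 4 of [12].

**Example 5.3:** Minimize $x_5(1)$ subject to $x(0)=0$ and
$$\dot x_i=u_i,\quad-p_i\le x_i\le p_i\quad(1\le i\le4),\qquad\sum_{i=1}^4|u_i|\le1,$$
$$\dot x_5=-(x_1u_2-x_2u_1)-(x_3u_4-x_4u_3).$$

Let all $q_i>0$. For $p=0$ only the zero arc is admissible. Every admissible arc satisfies $\|x\|=O(|p|)$, so (L) holds. We have $\pi(\omega)q<0$ unless all the measures vanish, and an abnormal multiplier with vanishing measures is zero. Hence (Q) holds with $Y=\{0\}$. There is a normal multiplier with vanishing measures, so $s_1(q)=0$.

Put $H(a,b)=2ab/(a+b)$. We claim that
$$V'(0;q)=W(q)=-\max\{H(q_1,q_2),\,H(q_3,q_4)\}. \tag{5.1}$$

For the upper estimate, use the needle term of (2.2) to move $(y_1,y_2)$ to a corner of $[-q_1,q_1]\times[-q_2,q_2]$ in an arbitrarily short time. Afterwards use the cycle which runs counterclockwise around this rectangle at unit speed. Its period is $4(q_1+q_2)$, and $\oint(\zeta_1d\zeta_2-\zeta_2d\zeta_1)=8q_1q_2$. Thus $W(q)\le-H(q_1,q_2)$. The second plane is treated in the same way.

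For the lower estimate put $\vartheta=p_2/(p_1+p_2)$. Along an admissible arc,
$$
\begin{aligned}
x_1u_2-x_2u_1&=2\vartheta x_1u_2-2(1-\vartheta)x_2u_1+(1-2\vartheta)\tfrac d{dt}(x_1x_2)\\
&\le H(p_1,p_2)\,(|u_1|+|u_2|)+(1-2\vartheta)\tfrac d{dt}(x_1x_2).
\end{aligned}
$$
Adding the corresponding inequality for the second plane and integrating gives
$$V(p)\ge-\max\{H(p_1,p_2),H(p_3,p_4)\}-O(|p|^2).$$
Together with Theorem 3.1 C), this proves (5.1).

For $q=(a,a,b,b)$ the derivative is $-\max\{a,b\}$, which is not convex. So it is not the support function of any set. Minimizing the multiplier bound over optimal arcs, as in [12, Remark 3.7], does not help either: the optimal arc is unique, and all $\sigma\in\Sigma$ have the same multipliers.
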